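# MANN RELAXATION AND NESTEROV ACCELERATION: THE STEP SIZE THRESHOLD OF FISTA IS $4/(3L)$, AND UNDER-RELAXATION CAN MAKE IT DIVERGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial Mann-like forward-backward algorithm, with untruncated Nesterov inertia, for solvable convex composite problems in Hilbert spaces. Let $L$ be the Lipschitz constant of the gradient of the smooth term. Suppose that the step size $\gamma$ and the constant relaxation $\beta\in(0,4/3)$ satisfy $\gamma L<4\beta(2+\beta)(4-3\beta)/(4-\beta)^2$. Then the objective error is $O(n^{-2})$. With a Tikhonov term of order $n^{-2}$ and a damping parameter larger than $3$, the error is $o(n^{-2})$ and the iterates converge strongly to the minimal norm solution. For $\beta=1$, this extends FISTA from $\gamma\le 1/L$ to $\gamma<4/(3L)$, and the constant $4/3$ cannot be increased. We also show that under-relaxation can cause exponential divergence. With $\gamma=1/L$, this happens for every $\beta\le1/5$ on a suitable strongly convex problem in $\mathbb R^5$. The same construction shows that our step size bound is asymptotically sharp as $\beta\to0$.

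**Keywords.** Inertial Mann algorithm; FISTA; Relaxation; Tikhonov regularization; Strong convergence.

## 1. INTRODUCTION

Let $\mathcal H$ be a real Hilbert space. Let $f:\mathcal H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $g:\mathcal H\to\mathbb R$ be convex with an $L$-Lipschitz gradient, where $L>0$. For each $\gamma>0$, the minimizers of $F:=f+g$ are the fixed points of the forward-backward mapping
$$T:=\operatorname{prox}_{\gamma f}\circ(\mathrm{Id}-\gamma\nabla g).$$
This mapping is nonexpansive when $\gamma L\le2$. The Mann iteration $x_{n+1}=(1-\beta)x_n+\beta Tx_n$, with $0<\beta<1$, then converges weakly to a minimizer if there is one. Boţ, Csetnek and Meier [6] made the convergence strong by inserting a Tikhonov factor. To gain speed as well, Tan and Cho [18] added Nesterov's extrapolation. With constant relaxation, their scheme is
$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=(1-\alpha_n)w_n,\\ x_{n+1}=(1-\beta)y_n+\beta Ty_n,\qquad n\ge1.\end{cases}\tag{1.1}$$
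They truncate the Nesterov parameter $(n-1)/(n+\eta-1)$ so that $\theta_n\|x_n-x_{n-1}\|=o(\alpha_n)$. The inertia is then treated as a small error, and no rate results. Our purpose is to find pairs $(\gamma,\beta)$ for which (1.1) is an accelerated method without truncation, and pairs for which it fails.

When $\beta=1$ and $\alpha_n=0$, (1.1) is FISTA [5, 13], whose objective error is $O(n^{-2})$ for $\gamma\le1/L$. Its iterates converge weakly [7, 8, 10], but not always strongly [22]. Tikhonov terms were combined with Nesterov's dynamics in [3]. Recently, Shehu [16] and the paper [23] obtained the accelerated rate together with strong convergence to the minimal norm solution, for unrelaxed schemes with $\gamma<1/L$ and $\gamma\le1/L$, respectively. Longer steps have been used with a modified extrapolation rule [20], or with restarts and safeguards [12]. On quadratic functions, Nesterov's method is known to be stable for $\gamma<4/(3L)$; compare [11]. As far as we know, this range has not been established for FISTA on general convex problems.

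Less is known about relaxation. Attouch and Cabot obtained fast rates for the relaxed inertial proximal algorithm [2], which is the case $g=0$. Their analysis of forward-backward splitting for monotone inclusions [1] makes the relaxation tend to zero when $\theta_n\to1$. If $f=0$, choosing $\beta<1$ simply shortens the step. All of this suggests that under-relaxation is harmless. We show that it is not.

Put
$$S(\beta):=\frac{4\beta(2+\beta)(4-3\beta)}{(4-\beta)^2},\qquad 0<\beta<\frac43 .\tag{1.2}$$
For solvable problems and inertia of Nesterov type, $\theta_n\approx1-\eta/n$, we prove the following.

1. Let $\gamma L<S(\beta)$. If $\eta\ge3$ and $\alpha_n=0$, the objective error is $O(n^{-2})$ and the iterates converge weakly. If $\eta>3$ and $\alpha_n=\alpha/n^2$ with $\alpha>0$, the error is $o(n^{-2})$ and the iterates converge strongly to the minimal norm solution.
2. Since $S(1)=4/3$, FISTA keeps its rate for every $\gamma<4/(3L)$. It can diverge for every $\gamma>4/(3L)$.
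3. For every step size, a sufficiently small $\beta$ makes (1.1) diverge exponentially on some strongly convex problem. As $\beta\to0$, the supremum of the safe values of $\gamma L$ is $(2+o(1))\beta$, in agreement with (1.2).

In particular, with the standard step $\gamma=1/L$, the method is accelerated for $1/2\le\beta\le1$ and can diverge for $\beta\le1/5$.

Section 2 contains the auxiliary results. Section 3 proves the convergence theorem. Section 4 applies it to least squares problems and to Douglas-Rachford splitting. Section 5 constructs the divergent examples, and Section 6 records what remains open.

## 2. PRELIMINARIES

We write $\Delta a_n:=a_n-a_{n-1}$ and refer to [4] for standard facts of convex analysis. Replacing $(f,g)$ by $(\gamma f,\gamma g)$ leaves $T$ unchanged. In the proofs we may therefore take $\gamma=1$, with $\nabla g$ being $s$-Lipschitz for
$$s:=\gamma L .$$
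Let $y\in\mathcal H$, $p=Ty$, $G=y-p$ and $u=\nabla g(y)$. Then $G-u\in\partial f(p)$, and for all $x\in\mathcal H$,
$$0\le g(x)-g(y)-\langle u,x-y\rangle\le\tfrac s2\|x-y\|^2,\tag{2.1}$$
$$F(p)-F(x)\le\langle G,p-x\rangle+\tfrac s2\|G\|^2.\tag{2.2}$$

A real quadratic form is evaluated on vectors of a Hilbert space by reading products as inner products. This preserves inequalities between forms. We regard $\mathbb C$ as a real Hilbert space with $\langle a,b\rangle=\operatorname{Re}(\bar ab)$. For $\omega\in(0,2\pi)$, put
$$z=e^{-i\omega},\qquad\delta=1-z,\qquad\zeta=1/\delta,\qquad q=|\delta|^2\in(0,4].$$
Then
$$\delta+\bar\delta=q,\qquad\zeta+\bar\zeta=1,\qquad\delta^2=-qz.\tag{2.3}$$

**Lemma 2.1** (Strict Kalman-Yakubovich-Popov lemma [15, Theorem 2]). *Let $\mathsf A,\mathsf B$ be real matrices, where $\mathsf A$ is square with spectral radius less than $1$, and let $Q_0$ be a real quadratic form. Suppose that $Q_0((e^{i\omega}I-\mathsf A)^{-1}\mathsf Bv,v)<0$ for all $\omega\in\mathbb R$ and all complex vectors $v\ne0$. Then there is a real quadratic form $W_0$ such that $Q_0(x,v)+W_0(\mathsf Ax+\mathsf Bv)-W_0(x)$ is negative definite in $(x,v)$.*

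No controllability assumption is needed in this strict version.

**Lemma 2.2.** *Let $\mu>0$, and let real sequences satisfy $n\Delta a_n+\mu a_n\le b_n$ for $n>n_0$. Then*
$$a_n\le\max\{a_{n_0},b_{n_0+1}/\mu,\dots,b_n/\mu\},\qquad \limsup_{n\to\infty}a_n\le\mu^{-1}\limsup_{n\to\infty}b_n.$$

*Proof.* With $t_n=\mu/(n+\mu)$, we have $a_n\le(1-t_n)a_{n-1}+t_nb_n/\mu$ and $\sum t_n=\infty$. $\square$

The next lemma is the only place where (1.2) is used.

**Lemma 2.3.** *Let $0<\beta<4/3$ and $0<s<S(\beta)$. There are $\sigma,\tau,\varepsilon>0$ and a quadratic form $W_0$ in two variables with the following property. Given $d,c,b,G,k\in\mathcal H$, define $P,d^+,c^+,b^+$ by*
$$\begin{gathered}P=d+c-G,\qquad d^+=d-\beta G,\qquad c^+=(1-\beta)G,\\ b^++\tau(b^+-b)=(1-s)G+s\sigma P+(\tau-\sigma)k.\end{gathered}\tag{2.4}$$
*Put $j=b-s\sigma d$ and*
$$Q=\langle G+\sigma(b^+-b),P\rangle-\langle G,k\rangle-\frac{1+2\sigma}{2s}\|k\|^2,$$
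$$W(d,c,b)=\Big(\frac1{2\beta}-\frac{s\sigma^2}2\Big)\|d\|^2-\sigma\langle j,d\rangle+W_0(c,j).\tag{2.5}$$
*Then $W$ is positive definite, and*
$$Q+W(d^+,c^+,b^+)-W(d,c,b)\le-\varepsilon\big(\|c\|^2+\|j\|^2+\|G\|^2+\|k\|^2\big).\tag{2.6}$$

*Proof.* **Step 1. Choice of the parameters.** For $\sigma\in(0,1/2]$, define $\tau>0$ by
$$\beta\sigma(1+\sigma+\tau)=1.\tag{2.7}$$
Put $\nu=1/\beta-1$, and consider the affine functions
$$B(q)=1-\beta+\sigma(2-\beta)+\frac\tau\sigma(1+\nu q),\qquad J(q)=(1+\tau)^2+\nu(1+\tau+\nu)q .$$
At $\sigma=1/2$, we have
$$\tau=\frac{4-3\beta}{2\beta},\qquad B(q)=\tau(2+\beta+2\nu q),\qquad S(\beta)=\frac{2\tau(2+\beta)}{(1+\tau)^2}.$$
Consequently,
$$2B(q)-S(\beta)J(q)=\frac{4\tau(1-\beta)^2(16-4\beta-3\beta^2)}{\beta(4-\beta)^2}\,q\ge0\qquad(0\le q\le4).$$
Moreover, $J>0$ on $[0,4]$, because $J(0)>0$ and $J(4)=(8-5\beta)^2/(4\beta^2)>0$. Fix $s'\in(s,S(\beta))$. By continuity, we can fix $\sigma<1/2$ so close to $1/2$ that
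$$(1+2\sigma)B(q)\ge s'J(q)\qquad(0\le q\le4).\tag{2.8}$$

**Step 2. A frequency inequality.** Let the variables be complex numbers satisfying $(d,c,b)=z(d^+,c^+,b^+)$, where $\omega\in(0,2\pi)$. Then (2.4) gives $P=-\Pi G$ with $\Pi=\beta\zeta+(1-\beta)\delta$. Set
$$a=k+\frac{s(1+\sigma\Pi)}{\zeta+\sigma}G,\qquad u=(\zeta+\sigma)a=(\zeta+\sigma)k+s(G-\sigma P).$$
The last equation in (2.4) becomes $b^+-b=k+(G-u)/(\zeta+\tau)$. Since $\operatorname{Re}\zeta=1/2$, we obtain
$$Q=\Big\langle G+\sigma\frac{G-u}{\zeta+\tau},P\Big\rangle-\frac1s\langle u,k\rangle=-\frac{1+2\sigma}{2s}|a|^2+\langle u,ZG\rangle-R|G|^2,$$
where
$$Z=\frac{1+\sigma\Pi}{\zeta+\sigma}+\frac{\sigma\Pi}{\bar\zeta+\tau},\qquad R=\operatorname{Re}\Big[\Big(1+\frac\sigma{\bar\zeta+\tau}\Big)\Pi\Big].$$
By (2.3) and (2.7),
$$Z=\frac{\bar\zeta+\tau+\Pi/\beta}{(\zeta+\sigma)(\bar\zeta+\tau)}=\frac{1+\tau+\nu\delta}{(\zeta+\sigma)(\bar\zeta+\tau)},\qquad |1+\tau+\nu\delta|^2=J(q).$$
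Let $N=|\zeta+\tau|^2=1/q+\tau+\tau^2$. We have $2\operatorname{Re}\Pi=\beta+(1-\beta)q$ and $2\operatorname{Re}(\zeta\Pi)=2-\beta-2\beta/q$. Hence
$$2NR=2(N+\sigma\tau)\operatorname{Re}\Pi+2\sigma\operatorname{Re}(\zeta\Pi)=\frac{\beta(1-2\sigma)}q+B(q).$$
Young's inequality and (2.8) give
$$|\langle u,ZG\rangle|\le\sqrt{J(q)/N}\,|a||G|\le\frac{1+2\sigma}{2s'}|a|^2+\frac{B(q)}{2N}|G|^2 .$$
Therefore
$$-Q\ge\frac{1+2\sigma}2\Big(\frac1s-\frac1{s'}\Big)|a|^2+\frac{\beta(1-2\sigma)}{2qN}|G|^2 .$$
Both $qN$ and $(1+\sigma\Pi)/(\zeta+\sigma)$ are bounded in $\omega$. Thus, for some $\varepsilon_0>0$ independent of $\omega$,
$$Q\le-\varepsilon_0(|G|^2+|k|^2).\tag{2.9}$$

**Step 3. Construction of $W$.** Use $(d,c,j,G,k)$ as independent variables. For $j^+=b^+-s\sigma d^+$, (2.4) yields
$$(1+\tau)j^+=\tau j+s\sigma c+\big(1-s-s\sigma+(1+\tau)s\sigma\beta\big)G+(\tau-\sigma)k.$$
So $(c^+,j^+)=\mathsf A(c,j)+\mathsf B(G,k)$, where $\mathsf A$ has eigenvalues $0$ and $\tau/(1+\tau)$.

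Let $U(d,j)$ be the sum of the first two terms in (2.5). Since
$$G+\sigma(b^+-b)=(1-s\sigma^2\beta)G+\sigma(j^+-j),$$
the form $Q_0:=Q+U(d^+,j^+)-U(d,j)$ does not depend on $d$.

If $(c,j)=z(c^+,j^+)$ with $z\ne1$, choose $d$ so that $d=zd^+$. Then $Q_0=Q$, so $Q_0$ satisfies (2.9). This bound extends to $z=1$ by continuity. Lemma 2.1 now supplies $W_0$ and (2.6).

Finally, choose $G=d+c$ and $k=0$, so that $P=0$ and $Q=0$. The resulting linear map $(d,c,b)\mapsto(d^+,c^+,b^+)$ has characteristic polynomial
$$\Big(t-\frac\tau{1+\tau}\Big)\big(t^2-2(1-\beta)t+1-\beta\big).$$
Its roots lie in the open unit disc because $0<\beta<4/3$. Summing (2.6) along an orbit of this map gives
$$W(d,c,b)\ge\varepsilon\big(\|c\|^2+\|j\|^2+\|d+c\|^2\big).$$
Thus $W$ is positive definite. $\square$

## 3. AN ACCELERATED AND STRONGLY CONVERGENT INERTIAL MANN-LIKE ALGORITHM

**Theorem 3.1.** *Let $f$ and $g$ be as in Section 1, and assume that $F$ attains its minimum $F_*$. Assume that*

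*(C1) $0<\beta<4/3$ and $0<\gamma L<S(\beta)$;*

*(C2) $\theta_n=1-\eta/n+O(n^{-3/2})$ and $\alpha_n=\alpha/n^2+O(n^{-5/2})$.*

*Let $\{x_n\}$ be generated by (1.1) from any $x_0,x_1\in\mathcal H$.*

*(i) If $\eta\ge3$ and $\alpha=0$, then $\{x_n\}$ converges weakly to a minimizer of $F$, and*
$$F(Ty_n)-F_*=O(n^{-2}),\qquad\sum_{n\ge1}n^2\|y_n-Ty_n\|^2<\infty.$$

*(ii) If $\eta>3$ and $\alpha>0$, then $\{x_n\}$ converges strongly to $P_{\operatorname{argmin}F}(0)$, and*
$$F(Ty_n)-F_*=o(n^{-2}),\qquad\|y_n-Ty_n\|=o(n^{-1}).$$

*Proof.* Take $\gamma=1$ and put
$$p_n=Ty_n,\qquad G_n=y_n-p_n,\qquad u_n=\nabla g(y_n),\qquad v_n=G_n-u_n\in\partial f(p_n),$$
$$d_n=x_{n+1}-x_n,\qquad r_n=2x_n-x_{n-1}-y_n,\qquad e_n=\beta(F(p_n)-F_*).$$
Then
$$d_n=d_{n-1}-r_n-\beta G_n,\qquad p_n=x_{n+1}-(1-\beta)G_n.\tag{3.1}$$
Below, $C$ denotes constants independent of $n$.

**Step 1. An energy.** We construct numbers $V_n$ and $\phi_n\ge\|G_n\|$ such that, for some $\varepsilon_1>0$ and all $n\ge2$,
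$$e_n+\varepsilon_1\|d_n\|^2\le V_n\le e_n+\tfrac12\|d_n\|^2+C\phi_n(\phi_n+\|d_n\|),\tag{3.2}$$
$$\Delta V_n\le-\varepsilon_1\phi_n^2-\langle r_n,d_n\rangle+C\|r_n\|^2.\tag{3.3}$$
The idea is to average the past quadratic majorants of $g$ and the past affine minorants of $f$, each at its own rate. Take $\sigma,\tau,W$ from Lemma 2.3 and set
$$\xi_n=y_n-\frac{u_n}s,\qquad h_n=g(y_n)-\frac{\|u_n\|^2}{2s},\qquad\ell_n=f(p_n)+\langle v_n,\cdot-p_n\rangle .$$
Start from $(\tilde\xi_1,\tilde h_1,\tilde\ell_1)=(\xi_1,h_1,\ell_1)$, and define convex combinations of the past data by
$$\tilde\xi_n+\sigma\Delta\tilde\xi_n=\xi_n,\qquad\tilde h_n+\sigma\Delta\tilde h_n=h_n,\qquad\tilde\ell_n+\tau\Delta\tilde\ell_n=\ell_n.$$
Let $\tilde v_n$ be the gradient of $\tilde\ell_n$. Since $\tilde\ell_n\le f$, we have $D_n:=f(p_n)-\tilde\ell_n(p_n)\ge0$.

By (2.1), $g(\xi_n+m)\le h_n+\frac s2\|m\|^2$ for every $m\in\mathcal H$. The convexity of $g$ then gives
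$$g(\tilde\xi_n+m)\le\tilde h_n+\tfrac s2\|m\|^2.\tag{3.4}$$
Taking $m=u_n/s$ and using the lower bound in (2.1), we find
$$A_n:=\tilde h_n-h_n-\langle u_n,\tilde\xi_n-\xi_n\rangle\ge0.$$
With $m_n=p_n-\tilde\xi_n$ and $\kappa=\sigma/(1+\tau)$, (3.4) also shows that
$$\Phi_n:=f(p_n)+\kappa D_n+\tilde h_n+\tfrac s2\|m_n\|^2\ge F(p_n).\tag{3.5}$$

Put
$$P_n=\Delta p_n,\quad k_n=s\Delta m_n,\quad b_n=\tilde v_n+sm_n,\quad c_n=(1-\beta)G_n,\quad\hat d_n=d_{n-1}-r_n.$$
Since $\Delta\tilde\xi_n=P_n-k_n/s$, we have
$$m_n-u_n/s=-G_n+\sigma(P_n-k_n/s).\tag{3.6}$$
It follows that
$$b_n+\tau\Delta b_n=v_n+sm_n+\tau k_n=(1-s)G_n+s\sigma P_n+(\tau-\sigma)k_n.$$
Together with (3.1), this shows that (2.4) holds with
$$(d,c,b)=(\hat d_n,c_{n-1},b_{n-1}),\qquad(d^+,c^+,b^+)=(d_n,c_n,b_n),\qquad (P,G,k)=(P_n,G_n,k_n).$$
Let $Q_n$ and $j_n$ be the corresponding values of $Q$ and $j$.

The definitions give
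$$\begin{aligned}\Delta\tilde h_n&=\langle u_n,P_n-k_n/s\rangle-A_n/\sigma,\\ \Delta\big(\tfrac s2\|m_n\|^2\big)&=\langle m_n,k_n\rangle-\|k_n\|^2/(2s),\\ \Delta D_n&=f(p_n)-f(p_{n-1})-\langle\tilde v_{n-1},P_n\rangle-D_n/\tau .\end{aligned}$$
Also, $f(p_n)-f(p_{n-1})\le\langle v_n,P_n\rangle$ and $\kappa(v_n-\tilde v_{n-1})=\sigma\Delta\tilde v_n$. Combining these relations with (3.6), we get
$$\Delta\Phi_n+\frac{A_n}\sigma+\frac{\kappa D_n}\tau\le\langle G_n+\sigma\Delta\tilde v_n,P_n\rangle+\Big\langle m_n-\frac{u_n}s,k_n\Big\rangle-\frac{\|k_n\|^2}{2s}=Q_n.\tag{3.7}$$
Define
$$V_n=\beta\big(\Phi_n-F_*+W(d_n,c_n,b_n)\big),$$
$$\phi_n^2=A_n+D_n+\|c_{n-1}\|^2+\|j_n\|^2+\|G_n\|^2+\|k_n\|^2 .$$
The lower bound in (3.2) follows from (3.5) and the positive definiteness of $W$. For the upper bound, observe that
$$\tilde h_n+\tfrac s2\|m_n\|^2=A_n+g(y_n)+\langle u_n,p_n-y_n\rangle+\tfrac s2\|m_n-u_n/s\|^2.$$
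Here $g(y_n)+\langle u_n,p_n-y_n\rangle\le g(p_n)$, and $m_n-u_n/s=\sigma d_n+O(\phi_n)$ by (3.6). Both $c_n$ and $b_n-s\sigma d_n$ are $O(\phi_n)$, by Step 3 of Lemma 2.3. Hence the term $\frac{s\sigma^2}2\|d_n\|^2$ cancels against the corresponding term of (2.5), and (3.2) follows.

Replacing $d$ by $d+r$ in (2.5) replaces $j$ by $j-s\sigma r$. Thus
$$W(d_{n-1},c_{n-1},b_{n-1})-W(\hat d_n,c_{n-1},b_{n-1})=\beta^{-1}\langle r_n,\hat d_n\rangle+O(\|r_n\|\phi_n+\|r_n\|^2).$$
Since $\hat d_n=d_n+\beta G_n$, inequality (3.3) follows from (2.6), (3.7) and Young's inequality.**Step 2. A weighted estimate.** Fix a minimizer $x^*$, put $\lambda=(\eta+1)/2$, and define
$$H_n=\tfrac12\|x_{n+1}-x^*\|^2,\qquad I_n=\langle x_{n+1}-x^*,d_n\rangle,\qquad\chi_n=\langle x^*,x_{n+1}-x^*\rangle,$$
$$E_n^0=n^2V_n+\lambda\big(nI_n+(\eta-1)H_n\big),\qquad E_n=E_n^0+\alpha(H_n+\chi_n).$$
Let $K_n=1+n^2V_n+H_n$. By (3.2), $n\|d_n\|+\|x_n\|\le CK_n^{1/2}$.

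We have $r_n=t_nd_{n-1}+\alpha_nx_n$, where $t_n=1-(1-\alpha_n)\theta_n=\eta/n+O(n^{-3/2})$. Substituting (3.1) and solving for $r_n$ gives, for large $n$,
$$r_n=\frac\eta nd_n+\frac\alpha{n^2}x_n+O\big(n^{-1}\phi_n+n^{-5/2}K_n^{1/2}\big).\tag{3.8}$$
Write $\mathcal R_n$ for any quantity that is $O(n^{3/2}\phi_n^2+n^{-3/2}K_n)$. This includes $\phi_nK_n^{1/2}$.

From $\Delta(n^2V_n)=(n-1)^2\Delta V_n+(2n-1)V_n$ and (3.2), (3.3), (3.8), we obtain
$$\Delta(n^2V_n)\le-\varepsilon_1n^2\phi_n^2+2ne_n-(\eta-1)n\|d_n\|^2-\alpha\langle x_n,d_n\rangle+\mathcal R_n .$$
Next, (3.1) and (2.2) give
$$\Delta I_n=\|d_n\|^2-\langle\beta G_n+r_n,x_n-x^*\rangle,\qquad\beta\langle G_n,x_n-x^*\rangle\ge e_n-C\phi_n(\phi_n+\|d_n\|).$$
Since $\Delta(nI_n)=n\Delta I_n+I_{n-1}$ and $I_{n-1}=\langle x_n-x^*,d_n\rangle+\mathcal R_n$, it follows that
$$\Delta(nI_n)\le n\|d_n\|^2-ne_n-(\eta-1)\langle x_n-x^*,d_n\rangle-\frac\alpha n(2H_n+\chi_n)+\mathcal R_n .$$
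Finally, $\Delta H_n=\langle x_n-x^*,d_n\rangle+\mathcal R_n$ and $\Delta(H_n+\chi_n)=\langle x_n,d_n\rangle+\mathcal R_n$. Adding these estimates, we find $n_0$ such that, for $n>n_0$,
$$\Delta E_n\le-\frac{\varepsilon_1}2n^2\phi_n^2-\frac{\eta-3}2\,n\big(e_n+\|d_n\|^2\big)-\frac{\lambda\alpha}n(2H_n+\chi_n)+Cn^{-3/2}K_n.\tag{3.9}$$

Because $I_n\ge\Delta H_n$ and $|nI_n|\le C(n^2V_nH_n)^{1/2}$, we also have
$$n\Delta H_n+(\eta-1)H_n\le E_n^0/\lambda,\qquad\tfrac12n^2V_n-CH_n\le E_n^0\le C(n^2V_n+H_n).\tag{3.10}$$
As $H_n+\chi_n\ge-\|x^*\|^2/2$, Lemma 2.2 and (3.10) imply
$$K_n\le CM_n,\qquad M_n:=\max\{1,E_{n_0},\dots,E_n\}.\tag{3.11}$$

Suppose for the moment that $\{K_n\}$ is bounded. Then $\{x_n\}$ is bounded, $e_n=O(n^{-2})$, and
$$\beta G_n=(1-\alpha_n)\theta_nd_{n-1}-d_n-\alpha_nx_n\to0.\tag{3.12}$$
Hence $p_n-x_{n+1}\to0$. By weak lower semicontinuity, every weak cluster point of $\{x_n\}$ then minimizes $F$.

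**Step 3. Proof of (i).** By (3.9) and (3.11), $M_n\le M_{n-1}+Cn^{-3/2}M_n$. Thus $\{M_n\}$, $\{K_n\}$ and $\{E_n\}$ are bounded, which gives the rate. Inequality (3.9) now shows that $\sum n^2\phi_n^2<\infty$ and that $E_n$ converges, for each choice of $x^*$.

We finish with the argument of [7, 10]. Let $x'$ and $x''$ be weak cluster points, and put $a_n=\langle x''-x',x_{n+1}\rangle$. The energies associated with $x'$ and $x''$ differ by $\lambda(n\Delta a_n+(\eta-1)a_n)$ plus a constant. Lemma 2.2, applied to $\pm a_n$, shows that $a_n$ converges. Therefore $x'=x''$.

**Step 4. Proof of (ii).** Take $x^*=P_{\operatorname{argmin}F}(0)$. By (3.2), $V_n\le e_n+\|d_n\|^2+C\phi_n^2$. Since $\eta>3$ and $\alpha>0$, (3.9) gives, for some $\varepsilon_2>0$ and all large $n$,
$$n\Delta E_n\le-2\varepsilon_2(n^2V_n+H_n)-\lambda\alpha\chi_n+Cn^{-1/2}.$$
For a sufficiently small $\mu\in(0,\lambda)$, the last inequality in (3.10) then yields
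$$n\Delta E_n+\mu E_n\le-\varepsilon_2H_n-(\lambda-\mu)\alpha\chi_n+Cn^{-1/2}.\tag{3.13}$$
The right-hand side is bounded above, because $|\chi_n|\le\|x^*\|\sqrt{2H_n}$. By Lemma 2.2 and (3.11), $\{K_n\}$ is bounded. All weak cluster points are therefore minimizers, and the characterization of the projection gives $\liminf\chi_n\ge0$.

Applying Lemma 2.2 to (3.13) again, we get $\limsup E_n\le0$, and hence $\limsup E_n^0\le0$. By (3.10) and Lemma 2.2, first $H_n\to0$ and then $n^2V_n\to0$. The assertions follow from (3.2) and (3.12). $\square$

**Remark 3.1.**

(i) Condition (C2) covers the untruncated choice $\theta_n=(n-1)/(n+\eta-1)$ from [18]. It also covers the sequence of [5], for which $\theta_n=1-3/n+O(n^{-2}\log n)$.

(ii) The inequality $S(\beta)>1$ means $40\beta-16-9\beta^2-12\beta^3>0$. This polynomial is concave for $\beta>0$ and positive at $1/2$ and at $1$. Thus $\gamma=1/L$ is admissible for all $\beta\in[1/2,1]$.

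(iii) The averages in Step 1 correspond to Zames-Falb multipliers [21], a tool brought into optimization in [11]. The point here is to use different multipliers for $f$ and $g$, coupled by (2.7). The form of the weighted energy in Step 2 follows [3, 17].

**Corollary 3.1.** *If $F$ has a minimizer and $0<\gamma<4/(3L)$, then FISTA satisfies $F(x_n)-F_*=O(n^{-2})$, and its iterates converge weakly to a minimizer.*

*Proof.* Apply Theorem 3.1(i) with $\beta=1$ and $\alpha_n=0$. $\square$

## 4. APPLICATIONS

**4.1. Least squares problems.** For signal recovery models with a quadratic data term and $\gamma<1/L$, the relaxation may be arbitrarily small. The failure described in Theorem 5.1 below therefore cannot be observed on such problems.

**Theorem 4.1.** *Let $g(x)=\frac12\|Ax-b\|^2$, where $A$ is a bounded linear operator between Hilbert spaces. Then Theorem 3.1 remains true with (C1) replaced by $0<\beta<4/3$, $\gamma>0$ and $\gamma\|A\|^2<1$.*

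*Proof.* The formula $\|x\|_\circ^2=\|x\|^2-\gamma\|Ax\|^2$ defines an equivalent Hilbert norm. As is well known,
$$Ty=\operatorname{argmin}_p\Big\{F(p)+\frac1{2\gamma}\|p-y\|_\circ^2\Big\}.$$
Apply Theorem 3.1 in this norm to the pair $(F,0)$, for which $L$ can be taken arbitrarily small. By strict convexity of the squared norm, $Ax$ is constant on $\operatorname{argmin}F$. Hence the two norms select the same minimizer. $\square$

**4.2. Douglas-Rachford splitting.** Patrinos, Stella and Bemporad [14] proved that Nesterov's inertia accelerates this method when one of the two functions is quadratic. The inequality $S(1/2)=50/49>1$ allows us to treat two smooth nonquadratic functions.

**Theorem 4.2.** *Let $f_1,f_2:\mathcal H\to\mathbb R$ be convex with $(1/\gamma)$-Lipschitz gradients, and suppose that $f_1+f_2$ has a minimizer. Put $R_i=2\operatorname{prox}_{\gamma f_i}-\mathrm{Id}$. Run (1.1) with $T=R_2R_1$ and $\beta=1/2$, under (C2), and let $b_n=\operatorname{prox}_{\gamma f_2}(R_1y_n)$.*

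*If $\eta\ge3$ and $\alpha=0$, then $(f_1+f_2)(b_n)-\min(f_1+f_2)=O(n^{-2})$. If $\eta>3$ and $\alpha>0$, this error is $o(n^{-2})$, and $x_n\to P_{\operatorname{Fix}(T)}(0)$ in norm.*

*Proof.* Take $\gamma=1$, and let $g_i$ be twice the Moreau envelope of $f_i$. The conjugate of that envelope is $2$-strongly convex, so $\nabla g_i=\mathrm{Id}-R_i$ is $1$-Lipschitz. By [4, Theorem 18.15], $g_2$ is the Moreau envelope of a proper, convex and lower semicontinuous function $f$. Thus $T=\operatorname{prox}_f\circ(\mathrm{Id}-\nabla g_1)$. This mapping has a fixed point, so Theorem 3.1 applies to $F=f+g_1$.

Given $y$, put $a=\operatorname{prox}_{f_1}y$, $b=\operatorname{prox}_{f_2}R_1y$, $u=\nabla f_1(a)$, $v=\nabla f_2(b)$ and $G=y-Ty$. Then
$$G/2=a-b=u+v,\qquad g_1(y)=2f_1(a)+\|u\|^2,\qquad f(Ty)=2f_2(b)-\|v\|^2.$$
Moreover, $g_1(Ty)\ge g_1(y)-2\langle u,G\rangle$ and $2f_1(a)\ge2f_1(b)+\langle u,G\rangle-\|G\|^2/4$. Hence
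$$2(f_1+f_2)(b)\le F(Ty)+\tfrac12\|G\|^2.$$
When $G=0$, equality holds and $b$ minimizes $f_1+f_2$. So $F_*=2\min(f_1+f_2)$, and the rates follow. $\square$

## 5. DIVERGENT EXAMPLES

Throughout this section, the sequences $\theta_n\in[0,1]$ and $\alpha_n\in[0,1)$ are prescribed in advance, with $\alpha_n\to0$. All runs start at rest, that is, $x_0=x_1$. We first recall the familiar instability caused by long steps.

**Example 5.1.** Let $\theta_n\to1$ and $\mathcal H=\mathbb R$. If $\beta\gamma L>4/3$, take $f=0$ and $g(x)=Lx^2/2$. If $\beta>4/3$, take $g=0$ and $f(x)=Mx^2/2$ with $M$ large. In both cases, $(1-\beta)\mathrm{Id}+\beta T=-\rho\,\mathrm{Id}$ with $\rho>1/3$. Starting from $x_0=x_1=1$, the numbers $a_n=(-1)^{n-1}x_n$, $n\ge1$, are positive and satisfy
$$a_{n+1}=\rho(1-\alpha_n)\big((1+\theta_n)a_n+\theta_na_{n-1}\big),\qquad n\ge2.$$
The sum of the coefficients tends to $3\rho>1$, so $a_n$ grows exponentially.

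The instability caused by under-relaxation is a nonlinear effect.

**Theorem 5.1.** *For every $\kappa>2$, there is $\beta_0(\kappa)>0$ for which the following holds. Assume one of the conditions*

*(D1) $0<\beta\le1/4$ and $\gamma L\ge5\beta$;*

*(D2) $0<\beta\le\beta_0(\kappa)$ and $\gamma L\ge\kappa\beta$.*

*Then there are $\theta_*<1$ and $\rho>1$ with this property. For any sequences as above with $\theta_n\to\theta\in[\theta_*,1]$, there exist on $\mathbb R^5$ a proper, lower semicontinuous, strongly convex function $f$, a convex function $g$ with an $L$-Lipschitz gradient, and a point $x_0=x_1$, such that the iterates of (1.1) satisfy*
$$\liminf_{n\to\infty}\rho^{-n}\|x_n\|>0,\qquad F(Ty_n)\to+\infty.$$

*Proof.* We prescribe a trajectory and fit convex functions to it, following the interpolation method of [19]. Circular cycles were used in this way for the heavy-ball method in [9]. Here a fast rotation is combined with a slow one.

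Take $\gamma=1$. Since a Lipschitz constant can always be enlarged, it suffices to treat $s=5\beta$ under (D1) and $s=\kappa\beta$ under (D2).

Given $\omega\in(0,2\pi)$ and $G,u\in\mathbb C$, put
$$x=-\beta z\zeta^2G,\quad y=\beta(1-\zeta^2)G=\beta(1+\bar z/q)G,\quad\xi=y-u/s,\quad p=y-G,\quad v=G-u.$$
Multiplying each of these numbers by $e^{in\omega}$ gives sequences satisfying $y_n=2x_n-x_{n-1}$ and $x_{n+1}=y_n-\beta G_n$. We call these data a *mode*. With $X=\bar u\xi$ and $Y=\bar vp$, define, for $m\in\mathbb Z$,
$$\begin{aligned}A(m)&:=\langle u_n,\xi_n-\xi_{n-m}\rangle=\operatorname{Re}[(1-z^m)X],\\ B(m)&:=\langle v_n,p_n-p_{n-m}\rangle=\operatorname{Re}[(1-z^m)Y].\end{aligned}$$

**Step 1. The fast mode.** We find a mode with $\omega\in2\pi\mathbb Q$, and numbers $k_1,k_2\ge0$, such that
$$A(m)\ge mA(1)-k_1m(m-1),\qquad B(m)\ge mB(1)-k_2m(m-1)\qquad(m\in\mathbb Z),\tag{5.1}$$
$$k_1+k_2<A(1)+B(1).\tag{5.2}$$
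The second differences of $A$ are at least $-q|X|$. Hence $A(m)+\frac12q|X|\,m(m-1)$ is convex on $\mathbb Z$, and it lies above the line through its values at $0$ and $1$. The same applies to $B$. Thus (5.1) always holds with $k_1=q|X|/2$ and $k_2=q|Y|/2$.

Choose $G=1$ and $\bar u=s\zeta/2$. Since $X+Y=y-1+\bar u-|u|^2/s$, (2.3) gives
$$A(1)+B(1)=\frac{3s}8-\frac\beta2-\frac{(1-\beta)q}2.\tag{5.3}$$

*Case (D1).* First choose $\omega$ so that $q=\beta$. Then
$$y=1+\delta,\qquad qX=\tfrac s2\big(\bar\delta+\beta-\tfrac12\big),\qquad Y=\delta-\tfrac s2.$$
For $s=5\beta$ and $\beta\le1/4$, we obtain
$$k_1=\frac s4\sqrt{\frac14-\frac\beta2+2\beta^2}\le\frac s8,\qquad k_2=\frac\beta2\sqrt{\beta+\frac{15}4\beta^2}<\frac\beta2\Big(\frac12+\beta\Big).$$
The right-hand side of (5.3) equals $\frac s8+\frac\beta2(\frac12+\beta)$, so (5.2) holds. It persists when $\omega$ is moved to a nearby element of $2\pi\mathbb Q$.

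*Case (D2).* Choose $\omega=2\pi/\lceil\beta^{-3/4}\rceil$. As $\beta\to0$, we have $q=o(\beta)$, $u\to0$ and $qy=\beta+o(\beta)$. Hence
$$qX=-s/4+o(\beta),\qquad qY=\beta+o(\beta).$$
Let $Y_0=\beta e^{i\omega/2}/q$. Because $2\pi/\omega$ is an integer,
$$\operatorname{Re}[(1-z^m)Y_0]=\frac\beta q\Big(\cos\frac\omega2-\cos\big((m-\tfrac12)\omega\big)\Big)\ge0,$$
with equality at $m=1$. We may therefore use the smaller value $k_2=q|Y-Y_0|/2=o(\beta)$ in (5.1). Since $k_1=s/8+o(\beta)$,
$$A(1)+B(1)-k_1-k_2=\frac{\kappa-2}4\beta+o(\beta).$$
This is positive for small $\beta$, which determines $\beta_0(\kappa)$.

**Step 2. The slow mode.** Define $\varepsilon>0$ by $4\varepsilon=A(1)+B(1)-k_1-k_2$, and put
$$K_i=k_i+\varepsilon,\qquad K=K_1+K_2,\qquad l_1=k_1+A(1),\qquad l_2=k_2+B(1).$$
Then $l_1+l_2=2K$. Let $N$ be a large multiple of the period of the fast mode. Define a second mode by
$$\omega'=\frac{2\pi}N,\qquad G'=\sqrt{\frac{2K}\beta},\qquad\overline{u'}=\frac{2K_1+i\omega'(l_1-2K_1)}{2K}\,G'.$$
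As $N\to\infty$, we have $y'=\beta G'(1+i\omega')/\omega'^2+O(1)$. Therefore
$$X'=\frac{2K_1}{\omega'^2}+\frac{il_1}{\omega'}+O(1),\qquad Y'=\frac{2K_2}{\omega'^2}+\frac{il_2}{\omega'}+O(1).$$
Now $A'(m)=(1-\cos m\omega')\operatorname{Re}X'-\sin (m\omega')\operatorname{Im}X'$. For each fixed $m$, (5.1) gives
$$\lim_{N\to\infty}\big(A(m)+A'(m)\big)=A(m)+K_1m^2-l_1m\ge\varepsilon m^2.$$
In addition, $A$ is bounded, and $A'(m)\ge cm^2-C|m|$ for $|m|\le N/2$, with $c,C>0$ independent of all large $N$. The same statements hold for $B+B'$. By periodicity, we can fix $N$ so that
$$A(m)+A'(m)>0,\qquad B(m)+B'(m)>0\qquad(m\notin N\mathbb Z).\tag{5.4}$$

**Step 3. A growing spiral.** In $\mathbb C^2=\mathbb R^4$, let $R=\operatorname{diag}(e^{i\omega},e^{i\omega'})$, $\mathbf x=(x,x')\ne0$ and $\mathbf u=(u,u')$. For parameters $\theta$ and $\rho$, define
$$\mathbf y=\mathbf x+\theta(\mathbf x-\rho^{-1}R^{-1}\mathbf x),\qquad\mathbf G=(\mathbf y-\rho R\mathbf x)/\beta,$$
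$$\boldsymbol\xi=\mathbf y-\mathbf u/s,\qquad\mathbf p=\mathbf y-\mathbf G,\qquad\mathbf v=\mathbf G-\mathbf u.$$
At $\theta=\rho=1$, (5.4) says that
$$\langle\mathbf u,\boldsymbol\xi-R^{-m}\boldsymbol\xi\rangle>0,\qquad\langle\mathbf v,\mathbf p-R^{-m}\mathbf p\rangle>0\qquad(1\le m<N).\tag{5.5}$$
By continuity, there are $\rho>1$ and $\theta_*<1$ such that (5.5) holds for all $\theta\in[\theta_*,1]$. Summing over $m$ and using $\sum_{m=0}^{N-1}R^{-m}=0$ gives $\langle\mathbf u,\boldsymbol\xi\rangle>0$ and $\langle\mathbf v,\mathbf p\rangle>0$.

Let $\theta_n\to\theta\in[\theta_*,1]$. Prescribe $x_n=\rho^nR^n\mathbf x$ and $u_n=\rho^nR^n\mathbf u$ for $n\ge1$, and set $x_0=x_1$. Define $y_n$ by the first two lines of (1.1), and put
$$G_n=(y_n-x_{n+1})/\beta,\qquad\xi_n=y_n-u_n/s,\qquad p_n=y_n-G_n,\qquad v_n=G_n-u_n,$$
$$h_n=\tfrac12\rho^{2n}\langle\mathbf u,\boldsymbol\xi\rangle,\qquad f_n=\tfrac12\rho^{2n}\langle\mathbf v,\mathbf p\rangle.$$
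We aim for the following inequalities, for some $\mu>0$ and all $n\neq m$:
$$\begin{aligned}\Gamma_{nm}&:=h_m-h_n-\langle u_n,\xi_m-\xi_n\rangle\ge0,\\ \Lambda_{nm}&:=f_m-f_n-\langle v_n,p_m-p_n\rangle\ge\tfrac\mu2\|p_m-p_n\|^2.\end{aligned}\tag{5.6}$$
We have $\xi_n=\rho^n(R^n\boldsymbol\xi+o(1))$, and similarly for $p_n$ and $v_n$. Thus, as $\max\{n,m\}\to\infty$,
$$\Gamma_{nm}=\tfrac12\langle\mathbf u,\boldsymbol\xi\rangle(\rho^n-\rho^m)^2+\rho^{n+m}\langle\mathbf u,\boldsymbol\xi-R^{m-n}\boldsymbol\xi\rangle+o\big(\rho^{2\max\{n,m\}}\big).$$
For $n\ne m$, the first term is at least a positive constant times $\rho^{2\max\{n,m\}}$, and the second is nonnegative. The same holds for $\Lambda_{nm}$. Hence there is a finite set of pairs outside which (5.6) holds for all sufficiently small $\mu$.

**Step 4. The remaining pairs.** Run (1.1) on $\mathbb R$ with $f(t)=g(t)=at^2/2$, where $0<a<\min\{1,s\}$, starting from $x_0=x_1=1$. Mark the data of this run with a circle, and take $h_n^\circ=u_n^\circ\xi_n^\circ/2$ and $f_n^\circ=v_n^\circ p_n^\circ/2$. Then
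$$\Gamma^\circ_{nm}=\frac a2\Big(1-\frac as\Big)(y_n^\circ-y_m^\circ)^2,\qquad\Lambda_{nm}^\circ=\frac a2(p_n^\circ-p_m^\circ)^2,\qquad p_n^\circ=\frac{1-a}{1+a}y_n^\circ.$$
The number $y_n^\circ$ is a polynomial of exact degree $n-1$ in $1-2\beta a/(1+a)$. So, for all but countably many $a$, the $y_n^\circ$ are pairwise distinct. Fix such an $a$, and then fix a sufficiently small $\mu<a$.

Append $M$ times this run to the data of Step 3 as a fifth coordinate, adding $M^2h_n^\circ$ to $h_n$ and $M^2f_n^\circ$ to $f_n$. Each inequality in (5.6) gains $M^2$ times a positive number. For large $M$, (5.6) therefore holds for all pairs.

**Step 5. Interpolation.** With the enlarged data, define on $\mathbb R^5$
$$f(x)=\sup_n\Big\{f_n+\langle v_n,x-p_n\rangle+\frac\mu2\|x-p_n\|^2\Big\},$$
$$h(\xi)=\sup_n\{h_n+\langle u_n,\xi-\xi_n\rangle\},\qquad g(y)=\min_\xi\Big\{h(\xi)+\frac s2\|y-\xi\|^2\Big\}.$$
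By (5.6), $f(p_n)=f_n$ and $h(\xi_n)=h_n$. Hence $f$ and $h$ are proper, convex and lower semicontinuous, with $v_n\in\partial f(p_n)$ and $u_n\in\partial h(\xi_n)$. The function $f$ is strongly convex. The Moreau envelope $g$ is convex, has an $s$-Lipschitz gradient, and satisfies $\nabla g(y_n)=u_n$.

Since $y_n-u_n=p_n+v_n$, we have $Ty_n=p_n$. The prescribed sequence is therefore a run of (1.1), and $\|x_n\|\ge\rho^n\|\mathbf x\|$. Finally, $\mathbf p\ne0$, so $\|p_n\|\to\infty$, and $F(p_n)\to\infty$ by strong convexity. $\square$

**Corollary 5.1.** *Fix sequences $\theta_n\in[0,1]$ and $\alpha_n\in[0,1)$ as in either part of Theorem 3.1. For $0<\beta<4/3$, let $s^*(\beta)$ be the supremum of the values of $\gamma L$ for which every run of (1.1) is bounded on every solvable problem. Then $S(\beta)\le s^*(\beta)\le4/(3\beta)$, and*
$$s^*(1)=\frac43,\qquad\lim_{\beta\to0}\frac{s^*(\beta)}\beta=2.$$

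*Proof.* Combine Theorem 3.1, Example 5.1 and Theorem 5.1, noting that $S(\beta)/\beta\to2$. $\square$

## 6. FINAL REMARKS

In the region $\gamma L<S(\beta)$, and with the parameters of Theorem 3.1(ii), the inertial Mann-like forward-backward algorithm is both accelerated and strongly convergent, with no truncation of the inertia. The boundary of this region is exact for FISTA and asymptotically exact for small relaxation, where the admissible step size must tend to zero with $\beta$.

We do not claim that $S(\beta)=s^*(\beta)$ for other values of $\beta$, and we have not decided the endpoint $\gamma=4/(3L)$ for FISTA. The constants in our rates are not explicit, and they may deteriorate as $\gamma L$ approaches $S(\beta)$.
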